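# Time-Accuracy Tradeoffs in Kernel Prediction: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel prediction becomes faster when the training data are replaced by a weighted net. Kpotufe and Verma (2017) bounded both the risk and the evaluation time of this procedure, called *Netting*, in terms of one tuning parameter. We give a short, self-contained proof of their theorem. The idea is to count the query as one of its own neighbors. One inequality on the weights then controls the variance and the bias due to distant points, whether or not any data lie near the query. Symmetry between the query and the data gives the integrated risk. The time bound follows from counting the nodes visited in a tree. All constants in the risk bound are explicit, and one of its terms disappears. We also show that the printed statement needs two qualifications, both implicit in its original proof.

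## 1. Introduction

A kernel estimate with bandwidth $h$ averages the labels of the sample points near a query, and there can be many such points. Netting first moves each sample point to a nearby center in an $\alpha h$-net, so that prediction involves only a few centers. Theorem 7 of Kpotufe and Verma (2017), henceforth KV, quantifies the tradeoff. In a space of unit diameter and doubling dimension $d$, the excess risk has order
$$\frac{1}{n((3/4-\alpha)h)^d}+h^2,$$
and a prediction takes time of order $\log(1/\alpha h)+\alpha^{-d}$.

The original risk analysis splits both variance and bias according to whether a small ball around the query contains data. It then uses an imported bound on the reciprocal of a binomial variable, an estimate of the probability of an empty ball, and an integration of the reciprocal mass of a ball. The time analysis invokes a range-search theorem.

None of these steps is needed. Call the query $X_0$, and let $N_j$ count the points among $X_0,\dots,X_n$ that are near $X_j$, *including $X_j$ itself*. The risk bound follows from two observations.

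- **(a)** The largest weight in the estimate and the total weight of all distant points are both $O(1/N_0)$. Since $N_0\ge1$, there is no exceptional event.
- **(b)** If $M$ small sets cover the space, then $\sum_j 1/N_j\le M$. By symmetry, $\mathbb E[1/N_0]\le M/(n+1)$.

For the time bound, we arrange the centers in a tree whose scales start at $h$. A search visits $O(\alpha^{-d})$ leaves and a bounded number of nodes on each other level.

Section 2 credits earlier work. Section 3 states the theorem and compares it with the printed version. Section 4 gives the prediction procedure. The theorem is proved in Appendices A and B, without appeal to any cited result. Appendix C, which is not part of that proof, shows that the two qualifications are necessary.

## 2. Related Work

### 2.1 Techniques in General

Controlling a local average through its largest weight and its distant weight goes back to Stone (1977). Exchanging the query with a sample point is the classical leave-one-out argument (see e.g. Haussler et al., 1994). The count in (b) is an easy weakening of the inequality of Caro (1979) and Wei (1981), with a cover by cliques in place of the independence number. Bressan et al. (2026) combine leave-one-out with a bound of Caro–Wei type to learn neighborhood averages. Their target is different, and their analysis passes through the masses of neighborhoods.

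Searching a hierarchy of nets is the idea behind navigating nets (Krauthgamer and Lee, 2004) and cover trees (Beygelzimer et al., 2006). Our tree is a stripped-down static version of these structures, and we claim no novelty for it.

### 2.2 Tradeoffs in Kernel Prediction

The estimator and the theorem are due to KV, who build on the fixed tradeoff of Kpotufe (2009). They also observed that accuracy needs only the covering property of the net, and speed only its packing property. Their risk analysis follows the textbook treatment of unquantized kernel regression (Györfi et al., 2002, Lemma 4.1 and Theorem 5.2), which already contains the binomial, empty-ball and integration steps. We know of no shorter earlier proof of their theorem. Our contribution is to replace that route by (a) and (b), and to prove the time bound directly.

Other ways of compressing data for kernel regression include coresets (Zheng and Phillips, 2017) and kernel thinning (Gong et al., 2024).

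## 3. Overview of Theoretical Results

### 3.1 Preliminaries

The sample $(X_i,Y_i)_{i=1}^n$ is i.i.d., and the query $X_0$ is an independent copy of $X_1$. Inputs lie in a metric space $(\mathcal X,\rho)$ with closed balls $B(x,r)$. Outputs lie in $\mathbb R^{d_Y}$ for regression and in $\{0,1\}$ for classification. We write $\log_+u=\max\{0,\log_2u\}$.

#### 3.1.1 Input Space

**Definition 1** *A set $Q\subset\mathcal X$ is an $r$-packing if its distinct points are more than $r$ apart. It is an $r$-net of $S$ if, in addition, each point of $S$ is within $r$ of a point of $Q$. Let $M(r)$ be the least number of sets of diameter at most $r$ that cover $\mathcal X$.*

**Definition 2** *The doubling dimension is the least $d$ for which each ball has a cover by at most $2^d$ balls of half its radius.*

**Assumption 1** *$\mathcal X$ has doubling dimension $d$ and diameter $\Delta_{\mathcal X}<\infty$.*

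#### 3.1.2 Output Space

Let $f(x)=\mathbb E[Y\mid X=x]$.

**Assumption 2** *For all $x,x'\in\mathcal X$,*
$$\|f(x)-f(x')\|\le\min\{\lambda\rho(x,x'),\,\Delta_f\},\qquad \mathbb E\big[\|Y-f(x)\|^2\mid X=x\big]\le\sigma_Y^2 .$$

#### 3.1.3 Excess Risk

The excess risk of a regression estimate $g$ is $\|g-f\|^2=\mathbb E_{X_0}\|g(X_0)-f(X_0)\|^2$. In classification, $g$ defines the rule $l_g=\mathbb 1[g\ge1/2]$. Its excess risk is $R_{0,1}(l_g)-R_{0,1}(l_f)$, where $R_{0,1}$ denotes the probability of error.

### 3.2 Results and Key Insights

#### 3.2.1 Main Results

**Definition 3 (The Netting estimate of KV)** *Fix $h>0$ and $0<\alpha<3/4$. Let $Q$ be an $\alpha h$-net of $X_{1:n}$, and give each $X_i$ a center $q_i\in Q$ with $\rho(X_i,q_i)\le\alpha h$. These choices depend only on $X_{1:n}$, and possibly on independent randomness, which we regard as fixed. Let $n_q$ be the number of points with center $q$, and $\bar Y_q$ their mean label (zero if $n_q=0$).*

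*Let $K$ be nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$, and let $0<\epsilon\le K(3/4)/n^2$. The estimate is*
$$f_Q(x)=\frac{\sum_{q\in Q}n_q\big(K(\rho(x,q)/h)+\epsilon\big)\bar Y_q}{\sum_{q\in Q}n_q\big(K(\rho(x,q)/h)+\epsilon\big)}.\tag{1}$$

As in KV, evaluation time excludes preprocessing. Evaluating $\rho$ or $K$, or performing an arithmetic operation on labels, has unit cost.

**Theorem 4** *Let $r=(3/4-\alpha)h$ and $C_K=1+2K(0)/K(3/4)$. Under Assumptions 1 and 2, the following hold for all $n\ge1$ and $h>0$.*

1. Regression:
$$\mathbb E\|f_Q-f\|^2\le C_K(\sigma_Y^2+\Delta_f^2)\,\frac{M(r)}{n+1}+(1+\alpha)^2\lambda^2h^2,\tag{2}$$
*and $M(r)\le\max\{1,4\Delta_{\mathcal X}/r\}^d$. In particular, if $r\le4\Delta_{\mathcal X}$, then with $C=2^dC_K$,*
$$\mathbb E\|f_Q-f\|^2\le\frac{C(\sigma_Y^2+\Delta_f^2)}{n\,\big((3/4-\alpha)h/(2\Delta_{\mathcal X})\big)^d}+(1+\alpha)^2\lambda^2h^2.\tag{3}$$

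2. Classification: *$\mathbb E\,R_{0,1}(l_{f_Q})-R_{0,1}(l_f)$ is at most twice the square root of the right side of (2), and hence of (3) when it applies.*

3. Time complexity: *for every $x\in\mathcal X$, the value $f_Q(x)$ can be computed exactly in time $C'\big(\log_+(\Delta_{\mathcal X}/h)+\alpha^{-d}\big)$, where $C'$ is an absolute constant times $24^d$.*

**Relation to the printed statement.** Theorem 7 of KV has an extra term $\Delta_f^2/n$ in (3). Its time bound has $\log(\Delta_{\mathcal X}/\alpha h)$, which dominates our logarithm whenever it is nonnegative. It also asserts its risk bound for all $h>0$, with $C$ depending on $K$ alone. Taken literally, each of these last two assertions is false (Proposition 10). The original proof avoids both: Appendix A.1 of KV assumes $h<\Delta_{\mathcal X}$, and the proof of their Lemma 14 absorbs into $C$ a covering constant that depends on $\mathcal X$.

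Theorem 4 gives up nothing that the original proof establishes, since $M(r)$ is at most the covering number used there. Moreover, (2) yields the printed inequality verbatim, with $C=C_K$, whenever $M(r)\le(2\Delta_{\mathcal X}/r)^d$. This holds in the following two cases.

- The ratio $2\Delta_{\mathcal X}/r$ is one of $1,2,4,\dots$ (Lemma 6). This includes every bandwidth in the cross-validation grid of KV.
- We have $r\le2\Delta_{\mathcal X}$, and $d$ follows the other common convention, under which every set is covered by $2^d$ sets of at most half its diameter. Here one halves $\lceil\log_+(\Delta_{\mathcal X}/r)\rceil$ times.

#### 3.2.2 Maintaining Good Accuracy

Since $n_q\bar Y_q$ is a sum of labels, (1) is a weighted average of the original $Y_i$, and we analyze it in that form. Each sample point within $r$ of the query adds at least $K(3/4)$ to the denominator. A bounded part of the denominator therefore makes up a fraction $O(1/N_0)$ of the whole. The contribution of a single point is such a part, and so is the combined contribution of all distant points. The resulting bound (Lemma 7) does not mention $Q$, so the dependence of $Q$ on the sample does not disturb the symmetry argument (Lemma 8).

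#### 3.2.3 Maintaining a Fast Evaluation Time

The terms of (1) involving $\epsilon$ can be summed in advance, so it suffices to list $Q\cap B(x,h)$. We build coarser sets $Q_1,Q_2,\dots$ and descend through the ranges $Q_j\cap B(x,2^jh)$. Above the leaves, the search radius is a fixed multiple of the separation of $Q_j$. Thus $\alpha$ affects the cost bound on one level only (Lemma 9).

## 4. Detailed Instantiation of Netting

### 4.1 Obtaining the Tree

> **Algorithm 1: Preprocessing**
>
> Store all $n_q$ and $\bar Y_q$, and the sum $\sum_iY_i$. Set $Q_0=Q$ and $j=0$.
>
> While $|Q_j|>1$:
> 1. Greedily choose a maximal $2^jh$-packing $Q_{j+1}\subset Q_j$.
> 2. Give each $q\in Q_j$ one parent in $Q_{j+1}$ within distance $2^jh$.
> 3. Increase $j$ by one.

Parents exist by maximality. Copies of a point on different levels count as different nodes. Let $L$ be the last level, whose single node is the root. Once $2^jh\ge\Delta_{\mathcal X}$, a $2^jh$-packing has at most one point, so
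$$L\le2+\log_+(\Delta_{\mathcal X}/h).\tag{4}$$

### 4.2 Prediction Procedure

> **Algorithm 2: Evaluation at $x$**
>
> Visit the root. On visiting a node $q$ of level $j$, test whether $\rho(x,q)\le2^jh$. If so, report $q$ when $j=0$, and visit its children when $j>0$.
>
> With sums over the reported centers, return
> $$\frac{\epsilon\sum_iY_i+\sum_qn_qK(\rho(x,q)/h)\bar Y_q}{\epsilon n+\sum_qn_qK(\rho(x,q)/h)}.$$

**Proposition 5 (Correctness)** *Algorithm 2 returns $f_Q(x)$.*

**Proof** If a node of level $j$ is within $2^jh$ of $x$, its parent is within $2^{j+1}h$ of $x$. Hence every center in $B(x,h)$ passes the test together with all its ancestors, and is reported once. All other centers have kernel value zero. ∎

## 5. Final Remarks

The proof of (2) uses no geometry beyond the finiteness of $M(r)$, and it needs only $0<\epsilon\le K(0)/n$. It remains valid with $3/4$ replaced by any number in $(\alpha,1)$. Taking $\alpha=0$ and $q_i=X_i$, it also covers the unquantized kernel estimate with the same correction $\epsilon$.

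## Appendix A. Analysis of the Risk

The doubling dimension enters both the risk and the time bound through one standard fact.

**Lemma 6** *For $R,s>0$, a ball of radius $R$ is covered by at most*
$$2^{d\lceil\log_+(2R/s)\rceil}\le\max\{1,4R/s\}^d$$
*sets of diameter at most $s$. An $s$-packing in the ball has at most this many points.*

**Proof** Apply Definition 2 repeatedly, $\lceil\log_+(2R/s)\rceil$ times. The resulting balls have radius at most $s/2$, so each contains at most one point of an $s$-packing. ∎

With $r=(3/4-\alpha)h$, define for $0\le j\le n$
$$N_j=\#\{i\in\{0,\dots,n\}:\rho(X_i,X_j)\le r\}\ \ge1 .$$

**Lemma 7 (Risk at the query)**
$$\mathbb E\big[\|f_Q(X_0)-f(X_0)\|^2\,\big|\,X_{0:n}\big]\le\frac{C_K(\sigma_Y^2+\Delta_f^2)}{N_0}+(1+\alpha)^2\lambda^2h^2 .$$

**Proof** For $1\le i\le n$, put $a_i=K(\rho(X_0,q_i)/h)+\epsilon$. With $A=\sum_ia_i$ and $w_i=a_i/A$, formula (1) reads $f_Q(X_0)=\sum_iw_iY_i$.

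The $N_0-1$ sample points within $r$ of $X_0$ have their centers within $3h/4$ of $X_0$, so $A\ge(N_0-1)K(3/4)$. Hence, whenever $0\le b\le\min\{A,2K(0)\}$,
$$N_0\,\frac bA=\frac bA+(N_0-1)\frac bA\le1+\frac{2K(0)}{K(3/4)}=C_K.\tag{5}$$

This applies to each $b=a_i$. It also applies to $b=\sum_{i\in F}a_i$, where $F=\{i:\rho(X_0,X_i)>(1+\alpha)h\}$. Indeed, for $i\in F$ we have $\rho(X_0,q_i)>h$, so $a_i=\epsilon$ and $b\le n\epsilon\le K(0)$. Thus $\max_iw_i$ and $\sum_{i\in F}w_i$ are both at most $C_K/N_0$.

Given $X_{0:n}$, the weights are fixed and the errors $Y_i-f(X_i)$ are independent and centered. The conditional risk is therefore at most
$$\begin{aligned}
\sigma_Y^2\sum_iw_i^2+\Big\|\sum_iw_i\big(f(X_i)-f(X_0)\big)\Big\|^2
&\le\sigma_Y^2\max_iw_i+\sum_iw_i\|f(X_i)-f(X_0)\|^2\\
&\le\sigma_Y^2\max_iw_i+\Delta_f^2\sum_{i\in F}w_i+(1+\alpha)^2\lambda^2h^2,
\end{aligned}$$
by convexity and Assumption 2. Substituting the two bounds on the weights proves the lemma. ∎

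**Lemma 8 (Averaging over the query)** $\ \mathbb E[1/N_0]\le M(r)/(n+1)$.

**Proof** Cover $\mathcal X$ by $M(r)$ sets of diameter at most $r$. If one of them contains $X_j$ for exactly $m\ge1$ indices $j$, then $N_j\ge m$ for each of these indices. Together they contribute at most $1$ to $\sum_{j=0}^n1/N_j$. The sum is thus at most $M(r)$. Its $n+1$ terms have the same expectation, because $X_0,\dots,X_n$ are i.i.d. ∎

**Proof [Theorem 4, items 1 and 2]** Lemmas 7 and 8 give (2). Since $\mathcal X$ is a ball of radius $\Delta_{\mathcal X}$, Lemma 6 gives the bound on $M(r)$, and hence (3).

In classification, the excess probability of error at $x$ is zero if $l_{f_Q}(x)=l_f(x)$, and is $|2f(x)-1|$ otherwise. In the second case $1/2$ lies between $f(x)$ and $f_Q(x)$. So the excess is always at most $2|f_Q(x)-f(x)|$. Taking expectations and applying the Cauchy–Schwarz inequality gives item 2. ∎

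## Appendix B. Time Complexity Bounds

**Lemma 9** *Algorithm 2 visits at most $(12/\alpha)^d+24^dL$ nodes.*

**Proof** A node of level $j<L$ is visited only if its parent is within $2^{j+1}h$ of $x$. The node then lies in $B(x,3\cdot2^jh)$. Now $Q_0$ is an $\alpha h$-packing, and $Q_j$ is a $2^{j-1}h$-packing for $j\ge1$. By Lemma 6, there are at most $(12/\alpha)^d$ visits on level $0$ and at most $24^d$ on each higher level. The root level, which has one node, also obeys these bounds. ∎

**Proof [Theorem 4, item 3]** Algorithm 2 is correct by Proposition 5, and does constant work per visited node. By Lemma 9 and (4), it visits at most $3\cdot24^d\big(\log_+(\Delta_{\mathcal X}/h)+\alpha^{-d}\big)$ nodes. ∎

## Appendix C. Necessity of the Two Qualifications

**Proposition 10** *Fix any kernel as in Definition 3, and consider (3) with $\Delta_f^2/n$ added to its right side.*

1. *No constant $C$ depending only on $K$ and $\mathcal X$ makes it valid for all $h>0$.*
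2. *With $d$ as in Definition 2, no constant $C$ depending only on $K$ makes it valid for all $h<\Delta_{\mathcal X}$.*

**Proof** Let $d\ge1$ be an integer and $m=2^d$. Let $\mathcal X$ consist of $m$ stars, each with one hub and $m-1$ leaves. A leaf is at distance $1/2$ from its own hub, and all other pairs of distinct points are at distance $1$. This is a metric of diameter $1$.

A ball of radius less than $1$ has at most $m$ points. The whole space has $m^2$ points, so it needs at least $m$ balls of radius $1/2$, and the $m$ balls around the hubs suffice. Hence the doubling dimension is exactly $d$.

Let $X$ be uniform on the leaves, and let $Y$ be an independent uniform sign. Then $f=0$, $\Delta_f=0$, $\sigma_Y=1$, and every $\lambda>0$ is admissible. In the notation of Lemma 7, the expected excess risk equals $\mathbb E\sum_iw_i^2$.

For item 1, this risk is at least $1/n$. With $\lambda=h^{-2}$, the proposed bound tends to zero as $h\to\infty$.

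For item 2, take $n=m(m-1)\ge4^d/2$, $h=9/10$, $\alpha=1/12$ and $\lambda=1/d$. Let $Q$ be the set of distinct sample points. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one $X_i$ with $i\ge1$ equals $X_0$. Its weight is then
$$\frac{K(0)+\epsilon}{K(0)+n\epsilon}\ge\frac12,$$
so the risk is at least $1/(4e)$. On the other hand $r=3/5$, so the proposed bound is at most
$$\frac{C(10/3)^d}{n}+\lambda^2\le2C(5/6)^d+d^{-2},$$
which tends to zero as $d\to\infty$. ∎

## References

A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. In *ICML*, pages 97–104, 2006.

M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Learning conditional averages. arXiv:2602.11920, 2026.

Y. Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.

A. Gong, K. Choi, and R. Dwivedi. Supervised kernel thinning. arXiv:2410.13749, 2024.

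L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

S. Kpotufe. Fast, smooth and adaptive regression in metric spaces. In *NIPS*, pages 1024–1032, 2009.

S. Kpotufe and N. Verma. Time-accuracy tradeoffs in kernel prediction: controlling prediction quality. *Journal of Machine Learning Research*, 18:1–29, 2017.

R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. In *SODA*, pages 798–807, 2004.

C. J. Stone. Consistent nonparametric regression. *The Annals of Statistics*, 5(4):595–620, 1977.

V. K. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.

Y. Zheng and J. M. Phillips. Coresets for kernel regression. arXiv:1702.03644, 2017.
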